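# How Quick Can Differential Equation Regression Be? Nearly Matching Bounds for Unknown Parameters and Sparse Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel differential equation regression saves work by evaluating the right-hand side of an equation without solving it. We determine how much accuracy a given number of such evaluations can buy. The equation is scalar and of first order, has $d$ unknown parameters, and may hold only approximately. Its right-hand side ranges over a Hölder ball of smoothness $s\ge1$, and the errors are Gaussian. For every fixed design and every budget of adaptive evaluations, we find the minimax mean squared error at the design points, up to logarithmic factors.

For an exact equation and a design that is dense on some interval, there are two thresholds, again up to logarithmic factors. With fewer than $n^{\max(d,1)/(2s+3)}$ evaluations, no estimator improves on ordinary smoothing. The parametric rate takes $n^\gamma$ evaluations, where $\gamma=\max\{(d+1)/(2s+1),\,d/(2s)\}$. Between these thresholds, and for $d\ge1$, every method that chooses its evaluations without looking at the responses is polynomially suboptimal.

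## 1. Introduction

Regression data often come with a differential equation that the mean function is believed to satisfy. One can solve the equation for many parameter values and fit the solutions by nonlinear least squares, which is accurate but expensive. One can also ignore the equation and smooth the data, which is cheap but less accurate.

Ge and Braun [6] proposed a middle course, aimed at sparse designs. Their DE1-$k$ estimator replaces the derivatives in a local Taylor polynomial of degree $k$ by expressions obtained from the equation, which is never solved. They also raise two practical matters: the global parameters of the equation have to be estimated, and the effort spent on the equation should reflect how far it is trusted.

This paper asks how far such a compromise can be improved. We charge an estimator for each evaluation of the right-hand side, prove a lower bound for all estimators with a given budget, and construct an estimator that attains the bound up to logarithmic factors.

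### 1.1 Differential Equation Regression Model

Let $x_1,\dots,x_n\in[0,1]$, $n\ge3$, be any fixed design, with gaps and repeated points allowed. We observe
$$y_i=g(x_i)+\varepsilon_i,\qquad\text{where}\quad |g'(x)-F(x,g(x),\theta)|\le\delta\ \text{ for almost every }x. \tag{1}$$
The following assumptions hold throughout.

- The errors $\varepsilon_i$ are independent $N(0,1)$.
- The function $g$ is absolutely continuous, and $g(0)$ is unknown and unrestricted.
- The global parameter $\theta\in\Theta=[0,1]^d$ is unknown and need not be identifiable. The case $d=0$ means that all parameters are known.
- The misspecification level $\delta\in[0,1]$ is known.
- $\|F\|_s\le1$ on $[0,1]\times\mathbb R\times\Theta$, for a known real number $s\ge1$.

Here, with $p=\lceil s\rceil-1$, the norm $\|f\|_s$ is the largest of the supremum norms of the partial derivatives of orders $0,\dots,p$ and the $(s-p)$-Hölder constants of those of order $p$. The case $s=1$ is a bounded version of the Lipschitz assumption in [6].

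### 1.2 Estimators with a Limited Number of Evaluations

An *evaluation* at a point returns the value of $F$ and all partial derivatives that exist there. An estimator with budget $Q$ sees the data, may use random numbers, and learns about $F$ through at most $Q$ evaluations. Each evaluation may depend on everything seen so far, and all other computation is free. This covers DE1-$k$ on a finite grid with finitely many iterations, as well as least squares with a Runge–Kutta solver. Our own estimator uses only values of $F$.

We identify a function with its vector of values at the design points and write $\|v\|^2=\sum_i v_i^2$. The minimax risk is
$$R=\inf_{\hat g}\ \sup_{F,\theta,g}\ \frac1n\,\mathrm E\|\hat g-g\|^2,$$
where the infimum is over estimators with budget $Q$.

For an interval $I\subset[0,1]$, let $|I|$ be its length and $N(I)$ the number of indices $i$ with $x_i\in I$. Put
$$S(I)=N(I)\,|I|^{2s+2},\qquad \gamma=\max\Big\{\frac{d+1}{2s+1},\ \frac d{2s}\Big\}.$$
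Call a family of $K$ disjoint intervals *hard* if each member $I$ satisfies at least one of the conditions

(a) $\delta^2N(I)|I|^2\ge1$;

(b) $S(I)\ge1$ and $\omega\,S(I)^\gamma\ge Q$, where $\omega=|I|^{-d}$ if $d\ge1$, and $\omega=K$ if $d=0$.

Let $K^*$ be the largest size of a hard family, or $0$ if there is none.

**Theorem 1.** *Under the assumptions of Section 1.1, there are constants $c,C>0$, depending only on $s$ and $d$, such that for every design, every integer $Q\ge0$ and every $\delta\in[0,1]$,*
$$c\,(\log n)^{-\beta}\,\frac{1+K^*}{n}\ \le\ R\ \le\ C\,(\log n)^{5+5/\gamma}\,\frac{1+K^*}{n}.$$
*Here $\beta=3$ if $d\ge1$, and $\beta=4s+4$ if $d=0$.*

Condition (a) says that misspecification can reach the noise level on $I$. The inequality $S(I)\ge1$ says the same of the error of a local polynomial. Up to logarithms, $|I|^{-d}S(I)^\gamma$ evaluations suffice to solve the equation on $I$ to that level for all $\theta$ at once. When $d\ge1$, the budget is compared with this cost for a *single* interval, however many intervals there are.

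### 1.3 An Example with Two Global Parameters

The sub-exponential growth model of [6] has two global parameters. Consider general Lipschitz equations with that many parameters, so that $s=1$ and $d=2$. Take $\delta=0$ and an equally spaced design. Up to logarithmic factors, Theorem 1 gives
$$R\approx\begin{cases}n^{-4/5},&Q\le n^{2/5},\\ n^{-2/3}Q^{-1/3},&n^{2/5}\le Q\le n,\\ n^{-1},&Q\ge n.\end{cases}$$
The first rate is that of local linear regression, which does not use the equation. With $Q=n^{3/5}$ the optimal rate is $n^{-13/15}$. A method that spends this budget before seeing the responses, for example to tabulate approximate solutions, cannot improve on $n^{-4/5}$ (Proposition 5).

Ge and Braun [6, 7, 8] derive asymptotic biases and variances of their estimators, including under misspecification and for general nonlinear equations. Other ways of fitting equations to data are due to Ramsay et al. [14] and Liang and Wu [12]. The closest statistical result is that of Xue, Miao and Wu [18]. For a fixed identifiable model, they find a step size that makes numerical error negligible in nonlinear least squares. They do not count the search over $\theta$ or give a lower bound over all methods. Doumèche [5] obtains minimax rates under approximate partial differential equations to which access is free. Schötz and Siebel [15] prove lower bounds for estimating $F$ itself.

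When there are no data, the problem belongs to information-based complexity. Randomized solution of initial value problems was studied by Kacewicz [11] and Heinrich and Milla [9], and the parametric case by Daun and Heinrich [3]. The exponent $\gamma$, and the multilevel scheme in Lemma 2, come from the work of Heinrich and Sindambiwe [10] on parametric integration. Our contribution is the trade-off between observations and evaluations for the fitted curve, which none of these papers determines.

Section 2 describes the estimator, and Section 3 proves the upper bound. Section 4 proves the lower bound. Section 5 derives explicit rates and compares methods, and Section 6 discusses limitations.

## 2. Proposed Method

The estimator solves the equation for all $\theta$ on a small random sample of intervals, and chooses $\theta$ by least squares on that sample. It then solves the equation on the other intervals for the chosen value only. This value may fit badly on a few unsampled intervals, and there the data are allowed to overrule it.

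We write $\Lambda=\log n$. The letters $c$ and $C$ denote positive constants that depend only on $s$ and $d$, unless stated otherwise. Ties are broken in a fixed order.

### 2.1 Local Solution of the Equation

For $x_0\in[0,1]$ and $z\in\mathbb R$, let $u(x,\theta)$ solve $\partial_xu=F(x,u,\theta)$ with $u(x_0,\theta)=z$. We use two standard facts, which follow for $s\ge1$ from the variational equations, Gronwall's inequality and the chain rule. There is a constant $C_0$ such that
$$\|u-z\|_s\le C_0,\qquad\text{and}\qquad \|v-z\|_s\le C_0\ \Longrightarrow\ \|F(x,v(x,\theta),\theta)\|_s\le C. \tag{2}$$
The norms are taken in $(x,\theta)$.

**Lemma 2.** *Let $I\ni x_0$ be a dyadic interval of length $\ell\le1/4$. Let $H\ge1$, and suppose that $\eta=\ell^{s+1}H^{-1/2}\ge n^{-1/2}$. A randomized algorithm using at most $C\Lambda^2\ell^{-d}H^\gamma$ values of $F$ returns $\tilde u$ with*
$$\mathrm E\sup_{I\times\Theta}|\tilde u-u|^2\le C\Lambda^3\eta^2.$$
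*For one given $\theta$, the same accuracy on $I$ takes at most $C\Lambda^2H^{1/(2s+1)}$ values.*

The proof is in Section 3.1.

### 2.2 Decomposition of the Design

We use a version of Alpert's multiwavelets [1] adapted to the design. Dyadic intervals are half-open, except that those ending at $1$ are closed. Let $\mathcal P_I\subset\mathbb R^n$ consist of the vectors that agree with a polynomial of degree at most $\lceil s\rceil$ on $I$ and vanish elsewhere. If $I'$ and $I''$ are the halves of $I$, put
$$\mathcal W_I=(\mathcal P_{I'}\oplus\mathcal P_{I''})\ominus\mathcal P_I,$$
and let $D_I$ be the orthogonal projection onto $\mathcal W_I$. For any function $v$ on $I$ and any polynomial $P$ of degree at most $\lceil s\rceil$,
$$\|D_Iv\|^2\le N(I)\sup_I|v-P|^2. \tag{3}$$

We use only dyadic intervals with $|I|\ge n^{-1/2}$. The spaces $\mathcal P_{[0,1]}$ and $\mathcal W_I$ are mutually orthogonal and have dimension at most $C$. Their sum contains the step functions on a partition of mesh less than $n^{-1/2}$. Since $|g'|\le2$, the squared distance from $g$ to this sum is at most $4$.

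For powers of two $\ell$ and $N$, the *class* $(\ell,N)$ consists of the dyadic intervals with $|I|=\ell$ and $N\le N(I)<2N$. There are at most $C\Lambda^2$ nonempty classes. Put
$$K=K^*+1,\qquad \Gamma=(C_1\Lambda^5)^{1/\gamma}.$$
The constant $C_1\ge1$, and a constant $\ell_0\le1/4$, are fixed in Section 3. For a class with $M$ members, define
$$q=\lfloor M/K\rfloor,\qquad H=qN\ell^{2s+2}/\Gamma.$$
The class and its members are called

- *direct* if $q=0$ or $\ell>\ell_0$;
- *negligible* if the class is not direct and $H<1$;
- *active* otherwise.

Let $\mathcal A$ be the set of active intervals. On these we apply Lemma 2 with the value of $H$ just defined. This is allowed because $\eta^2=\Gamma/(qN)\ge1/n$.

### 2.3 The Estimator

Let $T=1+\lceil\log_2n\rceil$. We first clone the data, a device used by Nemirovski [13]. Draw independent $N(0,I_n)$ vectors $Z^{(1)},\dots,Z^{(T)}$, with average $\bar Z$, and put
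$$Y^{(t)}=y+\sqrt T\,(Z^{(t)}-\bar Z).$$
A covariance calculation shows that the $Y^{(t)}$ are independent $N(g,TI_n)$ vectors.

The first pilot estimate is $\tilde g=Y^{(1)}$. We update it $T-1$ times, each time with a new copy $Y$ and new random numbers. Write $Y_I=D_IY$. One round has five steps.

1. For each $I\in\mathcal A$, draw an index $i_I$ uniformly from $\{i:x_i\in I\}$. Let $u_I(x,\theta)$ denote the exact solution through $(x_{i_I},\tilde g_{i_I})$, and put $b_I(\theta)=D_Iu_I(\cdot,\theta)$. No evaluations are made in this step.

2. Split each active class into $\lceil M/K\rceil$ groups of size $K$, padding the last group with dummies. Draw one member uniformly and independently from each group. Let $\mathcal S$ be the set of genuine intervals drawn, so that $\mathrm P(I\in\mathcal S)=1/K$.

3. For $I\in\mathcal S$, apply Lemma 2 and project by $D_I$ to obtain approximations $\tilde b_I(\theta)$ of $b_I(\theta)$ for all $\theta$. Let $\hat\theta$ minimize $\sum_{I\in\mathcal S}\|Y_I-\tilde b_I(\theta)\|^2$ over $\Theta_n=\{0,1/n,\dots,1\}^d$.

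4. For every $I\in\mathcal A$, apply Lemma 2 with the single value $\hat\theta$ to obtain an approximation $\check b_I\in\mathcal W_I$ of $b_I(\hat\theta)$. Let $\hat b_I$ be the point nearest to $\check b_I$ in the ball of $\mathcal W_I$ with centre $Y_I$ and radius $r$.

5. The new pilot is the projection of $Y$ onto $\mathcal P_{[0,1]}$, plus $\sum_{I\text{ direct}}Y_I+\sum_{I\in\mathcal A}\hat b_I$.

The estimator $\hat g$ is the last pilot. Step 4 is a blockwise form of soft thresholding [4], applied to the residuals. We take $r^2=C_2T\Lambda$, with $C_2$ large enough that the Gaussian tail bound gives
$$\mathrm E\,(\|Y_I-D_Ig\|-r)_+^2\le T/n. \tag{4}$$

## 3. Theoretical Properties

### 3.1 The Accuracy and Cost of the Local Solution

We prove Lemma 2 in full because we need its dependence on $\ell$.

**Integration.** Let $\|f\|_s\le C$ on $I\times\Theta$. We first approximate $G(x,\theta)=\int_{x_0}^xf(t,\theta)\,dt$.

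Let $P_jf$ be the piecewise tensor-product Lagrange interpolant of $f$, of degree $\lceil s\rceil$ in each variable, on cubes of side $\ell2^{-j}$. Let $\Pi_jf$ be the corresponding interpolant in $\theta$ alone, with $\Pi_jf=f$ if $d=0$. Both have uniform error at most $C\ell^s2^{-js}$.

Let $j_0\le j_1$ be the least nonnegative integers with $2^{(2s+1)j_0}\ge H$ and $2^{2sj_1}\ge H$. Write
$$f=P_{j_0}f+\sum_{j=j_0}^{j_1}f_j+(f-\Pi_{j_1}f),$$
where $f_{j_0}=\Pi_{j_0}f-P_{j_0}f$, and $f_j=\Pi_jf-\Pi_{j-1}f$ for $j>j_0$. Then $|f_j|\le C\ell^s2^{-js}$. Also $j_1\le C\Lambda$, because $H\le n$.

We integrate the first term exactly. This takes at most $C\ell^{-d}2^{j_0(d+1)}\le C\ell^{-d}H^\gamma$ values of $f$. We discard the last term, with error at most $C\ell^{s+1}2^{-j_1s}\le C\eta$.

For $f_j$, draw $m_j=\lceil H2^{-2sj}\rceil$ independent uniform points $U_i\in I$ and use the unbiased estimate
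$$\operatorname{sgn}(x-x_0)\,\frac{\ell}{m_j}\sum_{i=1}^{m_j}\mathbf 1\{U_i\text{ lies between }x_0\text{ and }x\}\,f_j(U_i,\theta).$$
By Hoeffding's inequality, its error at each $(x,\theta)$ is sub-Gaussian with scale at most $C\ell^{s+1}2^{-js}m_j^{-1/2}\le C\eta$.

We form the resulting estimate $\tilde G$ on an $\eta$-net of $I\times\Theta$ with at most $n^C$ points, and extend it by the nearest-neighbour rule. The function $G$ is Lipschitz. The sub-Gaussian maximal inequality at each of the $O(\Lambda)$ levels therefore gives
$$\big(\mathrm E\|\tilde G-G\|_\infty^2\big)^{1/2}\le C\Lambda^{3/2}\eta. \tag{5}$$

Each function $f_j(U_i,\cdot)$ is determined by $C\ell^{-d}2^{jd}$ further values of $f$. Since $m_j\le CH2^{-2sj}$ for $j\le j_1$, level $j$ costs at most $C\ell^{-d}H2^{j(d-2s)}$. This expression is monotone in $j$. It has order $\ell^{-d}H^{(d+1)/(2s+1)}$ at $j_0$, and order $\ell^{-d}H^{d/(2s)}$ at $j_1$. The total cost is thus at most $C\Lambda\ell^{-d}H^\gamma$.

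**Iteration.** The set $\{v:\|v-z\|_s\le C_0\}$ contains $u$ and is totally bounded in the supremum norm. Fix a finite $\eta$-net inside it, and start from $v_0=z$.

Given $v_k$, apply the integration scheme to $f(t,\theta)=F(t,v_k(t,\theta),\theta)$, as (2) permits. Let $v_{k+1}$ be the element of the net nearest to $z+\tilde G$. Since $F$ is 1-Lipschitz in its second argument,
$$\|v_{k+1}-u\|_\infty\le2\|z+\tilde G-u\|_\infty+\eta\le2\ell\|v_k-u\|_\infty+2\|\tilde G-G\|_\infty+\eta.$$
We have $2\ell\le1/2$ and $\|v_0-u\|_\infty\le1$. By (5), the root mean square error after $\lceil\log_2n\rceil$ iterations is at most $C\Lambda^{3/2}\eta$. This proves the first assertion of Lemma 2. The second is the case $d=0$. ∎

### 3.2 The Number of Evaluations

Consider a class that is not direct, so that $qK\le M\le2qK$. Order its members from left to right, and take the convex hulls of $K$ consecutive runs of $q$ members. These are $K$ disjoint intervals, each of length at least $q\ell$ and containing at least $qN$ design points. Since $K>K^*$, one of them, say $I^*$, satisfies neither (a) nor (b).

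The failure of (a) gives $\delta^2q^3N\ell^2<1$, and hence
$$\delta^2MN\ell^2\le2K. \tag{6}$$

Now suppose that the class is active. Then $S(I^*)\ge\Gamma H\ge1$, so the failure of (b) means that $\omega S(I^*)^\gamma<Q$. For any interval,
$$|I|^{-d}S(I)^\gamma=N(I)^\gamma\,|I|^{(2s+2)\gamma-d},\qquad\text{and}\qquad(2s+2)\gamma-d>1. \tag{7}$$
It follows that $|I^*|^{-d}S(I^*)^\gamma\ge q\ell^{-d}(\Gamma H)^\gamma$. Consequently
$$q\ell^{-d}H^\gamma\le Q\Gamma^{-\gamma},\qquad MH^{1/(2s+1)}\le2Q\Gamma^{-\gamma}. \tag{8}$$
For $d\ge1$, the second inequality follows from the first, because $M\le\ell^{-1}\le\ell^{-d}$. For $d=0$, it follows from $\omega=K$ and $M\le2qK$.

Step 2 draws at most $2q$ intervals from the class. By Lemma 2 and (8), Steps 3 and 4 spend at most $C\Lambda^2Q\Gamma^{-\gamma}$ evaluations on it. Summing over classes and rounds gives at most $C\Lambda^5Q\Gamma^{-\gamma}=CQ/C_1$ evaluations.

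Therefore, if $C_1$ is large enough, the estimator never exceeds its budget.

### 3.3 The Mean Squared Error

Fix one round and condition on its pilot $\tilde g$. Write $g_I=D_Ig$.

**Direct and negligible intervals.** There are at most $C\Lambda^2K+2/\ell_0$ direct intervals. Each contributes at most $CT$ to the expected squared error, as does $\mathcal P_{[0,1]}$.

On an interval of length $\ell$, Gronwall's inequality puts $g$ within $C\delta\ell$ of an exact solution. By (2), the derivative of that solution has Hölder norm at most $C$. The solution is therefore within $C\ell^{s+1}$ of a polynomial of degree $\lceil s\rceil$. By (3) and (6), each negligible class contributes
$$\sum_I\|g_I\|^2\le CMN(\ell^{2s+2}+\delta^2\ell^2)\le C\Gamma K.$$

**A parameter value that fits.** Let $\theta^\circ\in\Theta_n$ be nearest to the true parameter, and put $e_I=\tilde g_{i_I}-g(x_{i_I})$. The difference $v=u_I(\cdot,\theta^\circ)-g$ satisfies $v(x_{i_I})=e_I$ and $|v'|\le|v|+\delta+C/n$. Hence
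$$\sup_I|v-e_I|\le C|I|\,(|e_I|+\delta+1/n).$$
Apply (3) with the constant polynomial $e_I$, and note that
$$\mathrm E\{N(I)e_I^2\}=\sum_{x_i\in I}\{\tilde g_i-g(x_i)\}^2.$$
Summing over the dyadic lengths $\ell\le\ell_0$ and using (6), we obtain
$$\mathrm E\sum_{I\in\mathcal A}\|b_I(\theta^\circ)-g_I\|^2\le E_1:=C\ell_0^2\|\tilde g-g\|^2+C\Lambda^2K. \tag{9}$$

**Numerical error.** In an active class, $MN\eta^2\le2\Gamma K$. Thus Lemma 2 and (3) give, with $E_2=C\Lambda^5\Gamma K$,
$$\mathrm E\sum_{I\in\mathcal S}\max_{\theta\in\Theta_n}\|\tilde b_I(\theta)-b_I(\theta)\|^2\le\frac{E_2}K,\qquad \mathrm E\sum_{I\in\mathcal A}\|\check b_I-b_I(\hat\theta)\|^2\le E_2. \tag{10}$$

**Error on the sample.** Put $\mu_\theta=\sum_{I\in\mathcal S}\tilde b_I(\theta)$, and define $Y_{\mathcal S}$ and $g_{\mathcal S}$ by similar sums. By orthogonality, $\hat\theta$ minimizes $\|Y_{\mathcal S}-\mu_\theta\|$. Therefore
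$$\|\mu_{\hat\theta}-\mu_{\theta^\circ}\|^2\le2\langle Y_{\mathcal S}-\mu_{\theta^\circ},\ \mu_{\hat\theta}-\mu_{\theta^\circ}\rangle.$$
Let $\nu_\theta$ be the unit vector along $\mu_\theta-\mu_{\theta^\circ}$, or zero if this difference vanishes. Then
$$\|\mu_{\hat\theta}-\mu_{\theta^\circ}\|\le2\|g_{\mathcal S}-\mu_{\theta^\circ}\|+2\max_{\theta\in\Theta_n}|\langle Y-g,\nu_\theta\rangle|.$$
The vectors $\nu_\theta$ are independent of the new copy $Y$, so the maximum has second moment at most $CT\Lambda$. The sample $\mathcal S$ is independent of Step 1. Hence (9) and (10) yield
$$\mathrm E\sum_{I\in\mathcal S}\|b_I(\hat\theta)-g_I\|^2\le C\,\frac{E_1+E_2}K+CT\Lambda. \tag{11}$$

**From the sample to all intervals.** The sample cannot control the total error of $\hat\theta$, but it does control the truncated errors
$$t_I(\theta)=\min\{1,\ \|b_I(\theta)-g_I\|^2/r^2\}.$$
Condition on Step 1. The groups are sampled independently, and $e^{-t}\le1-t/2$ on $[0,1]$. For each $\theta$ it follows that
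$$\mathrm E\exp\Big\{\frac1{2K}\sum_{I\in\mathcal A}t_I(\theta)-\sum_{I\in\mathcal S}t_I(\theta)\Big\}\le1.$$
By Jensen's inequality, the maximum of the exponent over $\Theta_n$ has expectation at most $\log|\Theta_n|\le C\Lambda$. Together with (11), this gives
$$r^2\,\mathrm E\sum_{I\in\mathcal A}t_I(\hat\theta)\le C(E_1+E_2+KT\Lambda^2). \tag{12}$$

**The correction by the data.** Projection onto a ball is 1-Lipschitz, and the ball in Step 4 has diameter at most $2r$. Comparing $\hat b_I$ with the projection of $g_I$ onto that ball shows that
$$\|\hat b_I-g_I\|\le\min\{2r,\ \|\check b_I-g_I\|\}+(\|Y_I-g_I\|-r)_+.$$
The square of the first term is at most $8r^2t_I(\hat\theta)+2\|\check b_I-b_I(\hat\theta)\|^2$. Sum over $\mathcal A$ using (4), (10) and (12), and add the other orthogonal components. The new pilot satisfies
$$\mathrm E\|\tilde g_{\rm new}-g\|^2\le C_3\ell_0^2\|\tilde g-g\|^2+C\Lambda^5\Gamma K+CT/\ell_0,$$
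where $C_3$ does not depend on $\ell_0$. Fix $\ell_0\le1/4$ with $C_3\ell_0^2\le1/2$.

The first pilot has expected squared error $Tn$, and $2^{-(T-1)}Tn\le T$. Therefore
$$\mathrm E\|\hat g-g\|^2\le C\Lambda^5\Gamma K\le C\Lambda^{5+5/\gamma}(1+K^*).$$
This is the upper bound of Theorem 1. ∎

## 4. Lower Bound for All Estimators

Taking $F=0$ and $g$ constant reduces the problem to estimating a normal mean, so $nR\ge1$. We may therefore assume that $K^*$ exceeds a large multiple of $\Lambda^2$. The letters $K$, $N$ and $\ell$ are reassigned in this section.

### 4.1 Construction of the Regression Functions

Take a hard family of size $K^*$. Each member has $1\le N(I)\le n$ and $n^{-1/2}\le|I|\le1$. By the pigeonhole principle, there are $N$ and $\ell$ such that at least $cK^*/\Lambda^2$ members satisfy the same condition, (a) or (b), and have
$$N\le N(I)<2N,\qquad \ell\le|I|<2\ell.$$
Divide these members into consecutive triples, and keep the middle one of each complete triple. This leaves intervals $I_1,\dots,I_K$ with $K\ge cK^*/\Lambda^2$. Attach a flank of length $\ell$ to each side of $I_b$. The resulting open intervals, which we call *blocks*, are disjoint subsets of $[0,1]$.

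Let $m\ge1$ be an integer and $0<a\le1/100$, both to be chosen. Cut each flank into $m$ cells of length $\Delta=\ell/m$. Let $v_{bj}$ rise from $0$ to $1$ in the $j$th cell of the left flank of $I_b$, and return to $0$ in the $j$th cell of the right flank. For both transitions, rescale a fixed $C^\infty$ step whose derivative is supported inside the open cell. Since $v_{bj}=1$ on $I_b$, we have $\|v_{bj}\|^2\ge N$. Define
$$\psi_{bj}=\frac a{\sqrt m}\,\frac{v_{bj}}{\|v_{bj}\|},\qquad g_\xi=\sum_{b,j}\xi_{bj}\psi_{bj},\qquad \xi\in\{-1,1\}^{Km}.$$
Then $\|\psi_{bj}\|^2=a^2/m$. The derivatives $\psi_{bj}'$ have disjoint supports, so
$$|g_\xi^{(k+1)}|\le C(k)A\Delta^{-k}\quad(k\ge0),\qquad\text{where}\quad A=a\,(mN)^{-1/2}\Delta^{-1}. \tag{13}$$

### 4.2 The Risk When Few Signs Are Inspected

The next lemma adapts Assouad's method [17] to a procedure that can inspect the signs.

**Lemma 3.** *Let $\xi$ be uniform and let $y=g_\xi+\varepsilon$. Suppose that a procedure sees $y$ and random elements independent of $(\xi,\varepsilon)$, adaptively inspects $V$ distinct coordinates of $\xi$, and returns $\hat g$. If $\mathrm P(V>Km/400)\le1/100$, then*
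$$\mathrm E\|\hat g-g_\xi\|^2\ge a^2K/200.$$

*Proof.* Fix a block $b$. Let $V_b$ be the number of its signs inspected, and let $L_b$ be the sum of squared errors at its design points.

Let $\mathrm P_b$ be the law obtained by deleting $\sum_j\xi_{bj}\psi_{bj}$ from the mean of $y$, leaving the answers to inspections unchanged. The Kullback–Leibler divergence of $\mathrm P$ from $\mathrm P_b$ is $\frac12\mathrm E\|\sum_j\xi_{bj}\psi_{bj}\|^2=a^2/2$. By Pinsker's inequality, their total variation distance is at most $a/2$.

Under $\mathrm P_b$, condition on everything that the procedure sees, and suppose that $V_b\le m/2$. The uninspected signs of block $b$ remain independent and uniform. On this block, $\hat g-g_\xi=v-U$, where $v$ is fixed and $U$ is the sum of the uninspected terms $\xi_{bj}\psi_{bj}$. Expanding the moments gives
$$\mathrm E\|U\|^2\ge a^2/2,\qquad \mathrm E\|U\|^4\le3(\mathrm E\|U\|^2)^2.$$
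By the Paley–Zygmund inequality, $\|U\|^2\ge a^2/4$ with probability at least $1/12$. Now $U$ is symmetric, and $\max\{\|v-U\|,\|v+U\|\}\ge\|U\|$. So $L_b\ge a^2/4$ with conditional probability at least $1/24$.

Thus $\mathrm P_b(V_b\le m/2,\ L_b<a^2/4)\le23/24$, and
$$\mathrm P(L_b\ge a^2/4)\ge\frac1{24}-\frac a2-\mathrm P(V_b>m/2).$$
If $V\le Km/400$, at most $K/200$ blocks have $V_b>m/2$. The average of the last probability over $b$ is therefore at most $1/200+1/100$. The right side then has average at least $1/50$, which proves the lemma. ∎

### 4.3 Misspecification and Known Parameters

Suppose first that the intervals satisfy (a), so that $\delta^2N\ell^2\ge1/8$. Take $F=0$ and $m=1$. By (13), $|g_\xi'|\le\delta$ when $a$ is a small constant. Evaluations reveal no signs, and Lemma 3 gives $nR\ge cK^*/\Lambda^2$.

From now on the intervals satisfy (b). Put $S=N\ell^{2s+2}$, so that $c\le S\le n$, and note that
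$$A\Delta^{-s}=a\,(m^{2s+1}/S)^{1/2}. \tag{14}$$

Let $d=0$. Condition (b) gives $Q\le C\Lambda^2KS^{1/(2s+1)}$. Take $m=\lceil B\Lambda^2S^{1/(2s+1)}\rceil$, with a constant $B\ge1$ so large that $Q\le Km/400$. Let $F(x,z)=g_\xi'(x)$. By (13) and (14), $\|F\|_s\le CA\Delta^{-s}\le1$ if $a^2=c\Lambda^{-4s-2}$.

An evaluation, with all its derivatives, depends on at most one sign. Hence $V\le Q$, and Lemma 3 gives $nR\ge cK^*\Lambda^{-4s-4}$.

### 4.4 Unknown Parameters

Let $d\ge1$. Condition (b) now gives $Q\le C\ell^{-d}S^\gamma$. For a large constant $B$, choose
$$\begin{aligned}m&=\lceil BS^{1/(2s+1)}\rceil,&\rho&=\Delta,&&\text{if }d\le2s,\\ m&=1,&\rho&=\ell S^{-1/(2s)}/B,&&\text{if }d>2s.\end{aligned}$$
In both cases $\rho\le\Delta$. The set $\Theta$ contains $W=\lfloor1/\rho\rfloor^d$ disjoint open cubes of side $\rho$. Substitution, using (14) in the first case, gives
$$A\rho^{-s}\le C_B\,a,\qquad Wm\ge2^{-d}B^d\ell^{-d}S^\gamma. \tag{15}$$
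Fix $B$ so that $Wm\ge10^5Q$.

Let $\chi_w$ be a rescaled $C^\infty$ bump supported in the $w$th cube and equal to $1$ at its centre $\theta_w$. Draw independent uniform sign vectors $\xi^1,\dots,\xi^W$ and an independent uniform index $w^*$. Set
$$F(x,z,\theta)=\sum_{w=1}^W\chi_w(\theta)\,g_{\xi^w}'(x),\qquad \xi=\xi^{w^*},\qquad g=g_\xi. \tag{16}$$
Then $g$ solves the equation exactly with parameter $\theta_{w^*}$. The derivatives of $F$ of order $k$ are at most $C(k)A\rho^{-k}$. So $\|F\|_s\le CA\rho^{-s}\le1$ when $a$ is small.

Each evaluation inspects at most one sign of one vector $\xi^w$. Let $V$ be the number of distinct signs of the true vector $\xi$ that are inspected. The estimator may try to locate $w^*$ by comparing inspected signs with the data. We show that it is unlikely to succeed, using a change of measure of the kind found in lower bounds for bandit problems [2].

Let $\mathrm P_0$ be the law under which $y$ is generated from an independent copy of $\xi$, with $F$ unchanged. Under $\mathrm P_0$, the run of the estimator is independent of $w^*$. Hence $\mathrm E_0V\le Q/W\le10^{-5}m$, and
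$$\mathrm P_0(V>m/400)\le0.004. \tag{17}$$

Let $\mathcal H$ consist of $y$, $w^*$, the vectors $\xi^w$ with $w\ne w^*$, and the estimator's random numbers. It has the same law under $\mathrm P$ and $\mathrm P_0$. Let $\zeta_1,\dots,\zeta_m$ be the values of the first $m$ distinct coordinates of $\xi$ to be inspected. If the estimator stops sooner, complete the list with uninspected coordinates in a fixed order. The event $\{V>m/400\}$ is determined by $(\mathcal H,\zeta_1,\dots,\zeta_m)$.

Under $\mathrm P_0$, each $\zeta_t$ is uniform given the past $(\mathcal H,\zeta_1,\dots,\zeta_{t-1})$. Under $\mathrm P$, Bayes' formula gives, for each index $\iota=(b,j)$,
$$\mathrm E\big[\xi_\iota\mid\mathcal H,(\xi_{\iota'})_{\iota'\ne\iota}\big]=\tanh X_\iota,$$
where
$$X_\iota=\Big\langle y-\sum_{\iota'\ne\iota}\xi_{\iota'}\psi_{\iota'},\ \psi_\iota\Big\rangle=\langle\varepsilon,\psi_\iota\rangle+\xi_\iota\,\frac{a^2}m.$$
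The index of the $t$th inspected coordinate is determined by the past. The event that it equals $\iota$, and the past on that event, are functions of $\mathcal H$ and the other signs. By the tower property and Jensen's inequality,
$$\mathrm E\big\{\mathrm E(\zeta_t\mid\text{past})^2\big\}\le\mathrm E\max_\iota X_\iota^2\le C\,\frac{a^2}m\log(2Km)\le C\,\frac{a^2\Lambda}m.$$

A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a uniform sign. By the chain rule, the divergence between the two laws of $(\mathcal H,\zeta_1,\dots,\zeta_m)$ is at most $Ca^2\Lambda$. Take $a^2=c/\Lambda$, with $c$ so small that their total variation distance is at most $0.005$. Then (17) gives
$$\mathrm P(V>Km/400)\le\mathrm P(V>m/400)<1/100.$$

The index $w^*$ and the other sign vectors are independent of $(\xi,\varepsilon)$, so Lemma 3 applies. Therefore
$$nR\ge a^2K/200\ge cK^*/\Lambda^3.$$
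This completes the proof of Theorem 1. ∎

## 5. Comparison of Estimates

### 5.1 Explicit Rates

Call a design *$\kappa$-dense*, for $\kappa\in(0,1]$, if there is an interval $J$ of length at least $\kappa$ such that $N(I)\ge\kappa n|I|$ for every subinterval $I\subset J$ with $|I|\ge n^{-1/2}$. Nothing is required outside $J$, so wide gaps are allowed. By Chernoff's bound, a sample from the uniform or beta design of [6] has this property, for a fixed $\kappa$, with probability tending to one.

Put $\tau=(2s+3)\gamma-\max(d,1)$. This is positive, and it exceeds $1$ when $d\ge1$. With the convention $1/0=\infty$, define
$$R_0=\frac1n+\Big(\frac\delta n\Big)^{2/3}+\frac1n\min\Big\{n^{1/(2s+3)},\ \Big(\frac{n^\gamma}Q\Big)^{1/\tau}\Big\}.$$

**Corollary 4.** *For every design, $R\le C\Lambda^{5+5/\gamma}R_0$. For a $\kappa$-dense design, $R\ge c\Lambda^{-\beta}R_0$, where $c$ also depends on $\kappa$.*

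*Proof.* If $K^*\ge1$, some member of a largest hard family has both $|I|\le3/K^*$ and $N(I)\le3n/K^*$. If it satisfies (a), then $(K^*)^3\le27n\delta^2$. If it satisfies (b), then $(K^*)^{2s+3}\le Cn$ and, by (7), $Q\le Cn^\gamma(K^*)^{-\tau}$. Hence $1+K^*\le CnR_0$.

Conversely, cut $J$ into $K$ equal intervals, where $K\le cn^{1/3}$. Each has length of order $1/K$ and contains at least $cn/K$ design points. They satisfy (a) if $K\le c(n\delta^2)^{1/3}$. They satisfy (b) if $K$ is at most a small multiple of the minimum in the definition of $R_0$. Hence $1+K^*\ge cnR_0$, and Theorem 1 applies. ∎

Table 1 displays the result for an exact equation.

| Parameters | Rate $n^{-(2s+2)/(2s+3)}$ for | Intermediate rate | Rate $n^{-1}$ for |
|---|---|---|---|
| $d=0$ | $Q\le n^{1/(2s+3)}$ | $n^{-1/2}Q^{-(s+1/2)}$ | $Q\ge n^{1/(2s+1)}$ |
| $1\le d\le2s$ | $Q\le n^{d/(2s+3)}$ | $n^{-1}\big(n^{d+1}/Q^{2s+1}\big)^{1/(2s+2d+3)}$ | $Q\ge n^{(d+1)/(2s+1)}$ |
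| $d>2s$ | $Q\le n^{d/(2s+3)}$ | $n^{-2/3}Q^{-2s/(3d)}$ | $Q\ge n^{d/(2s)}$ |

**Table 1.** Minimax risk for $\delta=0$ and a $\kappa$-dense design, with logarithmic factors omitted.

For integer $s$, a bias of order $h^{s+1}$ and a variance of order $1/(nh)$, as for the DE1-$s$ estimator, give the rate $n^{-(2s+2)/(2s+3)}$. This is Stone's rate [16], which is available without the equation. The table shows how many evaluations any polynomial improvement must cost. In particular, if $d\ge2s+3$, no method that makes a bounded number of evaluations per observation can gain more than a logarithmic factor in the worst case. For Lipschitz equations this happens from five parameters onward.

Corollary 4 also quantifies the advice in [6] that a less credible equation deserves less effort. On a $\kappa$-dense design, evaluations beyond $n^\gamma(1+n\delta^2)^{-\tau/3}$ improve the risk by at most a logarithmic factor.

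### 5.2 Evaluations Chosen Without the Responses

A common way to reduce cost is to build an approximation to all solutions in advance and then fit it to the data. Let $R_{\rm pre}$ be the minimax risk when the evaluations may depend on the design, on random numbers and on earlier evaluations, but not on $y$. The final estimate may use $y$ in any way.

**Proposition 5.** *If $d\ge1$ and the design is $\kappa$-dense, then*
$$R_{\rm pre}\ge\frac cn\min\Big\{n^{1/(2s+3)},\ \Big(\frac{n^\gamma}Q\Big)^{1/(\tau-1)}\Big\},$$
*where $c$ depends only on $s$, $d$ and $\kappa$.*

*Proof.* Let $K$ be the integer part of $\kappa/3$ times the minimum. If $K=0$, the bound $nR_{\rm pre}\ge1$ suffices.

Otherwise, cut $J$ into $3K$ intervals of equal length $\ell\ge n^{-1/(2s+3)}$. Use the construction of Section 4.1 with $N=\kappa n\ell$; only the inequality $N(I_b)\ge N$ is needed. Then $S=N\ell^{2s+2}\ge\kappa$, and
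$$K\ell^{-d}S^\gamma\ge cn^\gamma K^{1-\tau}\ge cQ.$$
Use the equation (16). By (15), we can choose $B$ so that $KWm\ge10^5Q$, and then a small constant $a$ so that $\|F\|_s\le1$.

The evaluations do not depend on $y$, so they are independent of $w^*$. Thus $\mathrm EV\le Q/W\le10^{-5}Km$. Markov's inequality and Lemma 3 give $nR_{\rm pre}\ge cK$. ∎

To compare the two results, let $\delta=0$ and fix a target risk $K/n$, where $K$ is a power of $n$ strictly between $1$ and $n^{1/(2s+3)}$. Up to logarithms, the estimator of Section 2 reaches this target with $n^\gamma K^{-\tau}$ evaluations. A method that evaluates in advance needs at least $K$ times as many.

## 6. Discussion

Theorem 1 reduces the value of a budget of evaluations to a count of intervals that depends only on the design and on $s,d,\delta,Q$. Its upper and lower bounds differ by powers of $\log n$, which we have not tried to optimize.

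The lower bound is a worst-case statement over a Hölder ball. It does not apply to a single equation with a closed-form solution, such as the growth models of [6], and families with more structure may be cheaper. The upper bound counts only evaluations of $F$. It uses Gaussian errors with known variance, known $s$ and $\delta$, and a search over a large net in Lemma 2. It shows that the lower bound is nearly attainable, but it is not a practical algorithm.

We measure error at the design points because, without further assumptions, an unknown parameter prevents consistent interpolation across a gap. If $\psi$ is a small smooth bump supported in the gap and $F=\theta_1\psi'(x)$, then all the solutions $\theta_1\psi$ give the same distribution for the data. Finding the corresponding trade-off inside a gap, under a quantitative identifiability condition, is a natural next problem.
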